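# Return Feedback Is Worth a Short List of Policies: Fixed-Context Decision Transformers in Noisy Off-Dynamics Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A return-conditioned policy is deployed with a return-to-go that drops by each reward earned in the target domain. We determine how much adaptation to a dynamics shift this one number can supply. We consider episodes of length $H$ in environments whose transition densities are bounded above and below, with the context length and the number of actions held fixed. For every family of such targets and every kind of source and target data, we characterize the minimax regret of return-conditioned policies above the level $\sqrt H$, up to a factor $O(\log^2H)$ and a doubling of a constant failure probability. In this sense, regret $\epsilon H$ is attainable exactly when the data, together with the optimal reward rate, suffice to name $\epsilon^2H$ stationary policies of which one is $\epsilon$-optimal. The upper bound arranges policies in stripes of return labels. The lower bound applies to every relabeling and every training objective. For an explicit $d$-parameter shift with $n\le\sqrt H$ target transitions, the minimax regret is $\tilde\Theta\big(H^{(d+2)/(d+4)}(n+1)^{-d/(d+4)}\big)$. On the same family, exact matching of return distributions under uniform behavior has linear regret.

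## 1 Introduction

Off-dynamics reinforcement learning (RL) seeks a good policy for a target environment when most of the data come from a source with different dynamics. Wang et al. (2026) brought return-conditioned supervised learning (RCSL) to this problem. They relabel source returns so that their distribution matches that of the target, and then train a Decision Transformer (DT; Chen et al., 2021). Their guarantee takes the matching map from an oracle that knows the target return distribution. It also needs nearly deterministic dynamics and coverage of the desired return. This leaves open the question behind the method: *under the best possible relabeling, how much of a dynamics shift can a return-conditioned policy absorb?*

During deployment, the return-to-go is a running measurement of the target, and the labels decide how the policy reacts to it. For a policy with a short context, it is also the only long-term memory. The agent can change this memory only by earning or forgoing reward, and noise keeps disturbing it.

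A rough count suggests its capacity. A policy with regret $\epsilon H$ keeps its cumulative reward in a range of width about $\epsilon H$. Holding a noisy sum in a band of width $w$ costs about $1/w$ per step, so an affordable band has width $1/\epsilon$. There is therefore room for $\epsilon^2H$ bands, each holding one policy. We prove that this count is right in both directions. Our contributions are as follows.

- **A characterization.** Under two-sided density bounds, with fixed context length and action count, we reduce the minimax regret of off-dynamics RCSL to a list-learning problem and back (Theorem 4.5). The result holds for arbitrary target families and datasets. It is tight up to $O(\log^2H)$ above the level $\sqrt H$, with the failure probability doubled in the lower bound.

- **A relabeling that needs no target data.** A policy that sees only the state, the time and the return-to-go can compete with any of $K$ given policies of bounded bias span, at regret $\tilde O(\sqrt{KH})$ (Theorem 4.1). Under the density bounds and realizability, it can be learned from source episodes alone. It then competes with the behavior policy that is best *in the target* (Theorem 4.2).

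- **Rates for concrete shifts.** We find the regret exponents for a parametric family and show that exact return matching has linear regret on it. For a two-action family with $S$ states and no target data, we show that regret is linear unless the context length or $\log H$ is of order $S$ (Section 5).

## 2 Related Work

Reward augmentation for off-dynamics RL was developed by Eysenbach et al. (2021) and Liu et al. (2022), and adapted to returns by Wang et al. (2026). Wu et al. (2026) study shifted offline data combined with online interaction in tabular problems. The guarantee of Wang et al. builds on Brandfonbrener et al. (2022), who analyze RCSL under near determinism and return coverage. Failures in stochastic environments were shown there and by Paster et al. (2022). Later work changes the conditioning function (Liu et al., 2025) or aligns it using a critic (Yang and Zhang, 2026). To our knowledge, none of these works characterizes how far return-conditioned policies can adapt to an unknown target.

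Adaptation within one episode is better understood when the agent has a memory that it controls. Chen et al. (2022) obtain a sim-to-real gap of $\tilde O(\sqrt{K^3H})$ for $K$ simulators of bounded diameter, using history-dependent policies. Azar et al. (2013) compete with $K$ policies at regret $\tilde O(\sqrt{KH})$ by keeping statistics for each one. Liau et al. (2018) solve stochastic bandits with a constant number of writable words. Theorem 4.1 attains the rate of Azar et al. with no writable memory, although it needs a known bound on the span.

Several of our ideas have precedents. Cycling through controllers as a performance signal deteriorates is classical in adaptive control (Mårtensson, 1985). Smale (1980) studied strategies that depend only on average payoffs. Fractional covers by near-optimal decisions appear in the learnability theory of Chen et al. (2024). Our lower bound uses a discrete form of Tanaka's formula for two independent episodes.

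## 3 Preliminary

**Sequential Decision-Making.** The state space $\mathcal S$ is standard Borel, and there are $A<\infty$ actions. At each time $t=0,\dots,H-1$, where $H\ge2$, the agent sees $s_t$ and chooses $a_t$. The environment then draws $(r_t,s_{t+1})$ given $(s_t,a_t)$, with $r_t\in[0,1]$. Write $X_t=r_0+\dots+r_{t-1}$. A stationary policy $\pi$ *earns $\rho$ with span $\tau$* if some $h:\mathcal S\to[0,\tau]$ satisfies
$$\mathbb E_\pi[r+h(s')\mid s]\ge\rho+h(s)\quad\text{for all }s.$$

Fix $\lambda\in(0,1)$ and a probability measure $\nu$ on $\mathcal S$. Let $\omega$ be the uniform law on either $\{0,1\}$ or $[0,1]$.

**Assumption 3.1 (Noisy dynamics).** For every $(s,a)$, the law of $(r,s')$ has a density with values in $[\lambda,1/\lambda]$ with respect to $\omega\otimes\nu$.

Under this assumption, each stationary policy has a long-run reward rate $\rho_M(\pi)$ in the environment $M$, and earns it with span $1/\lambda$ (Appendix A). Let $\rho_M^*$ be the best rate. We call $\pi$ *$\epsilon$-optimal* if $\rho_M(\pi)\ge\rho_M^*-\epsilon$. The regret of any policy is
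$$\operatorname{Reg}_M(\pi)=H\rho_M^*-\mathbb E X_H.$$
This is within $1/\lambda$ of the usual finite-horizon suboptimality.

**Return-Conditioned Policies.** The command $g_0$ is fixed before deployment, and the return-to-go is $g_t=g_0-X_t$. A *return-conditioned policy with context $L$* has the form
$$a_t\sim\pi_t(\cdot\mid s_t,X_t,z_t),$$
where $z_t$ lists the previous $L$ state–action–reward triples. We take it to be defined for all real values of $X_t$. Earlier returns-to-go in the window are functions of $(X_t,z_t)$. The class therefore contains every DT with this window, however it was trained.

**Offline Off-Dynamics RL.** A *problem* consists of a family $\mathcal U$ of possible targets and, for each $M\in\mathcal U$, a law for the dataset $\mathcal D=(\mathcal D^{\rm src},\mathcal D^{\rm tgt})$. All targets satisfy Assumption 3.1 with the same $(\omega,\nu,\lambda)$. The data laws are arbitrary, so the target data may be absent or have poor coverage. A learner knows the problem, sees $\mathcal D$, and may randomize.

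Let $\mathsf R^L_\delta$ be the infimum of all $R\ge\sqrt H$ with the following property: some learner outputs a context-$L$ policy that, for every $M\in\mathcal U$, has regret at most $R$ with probability at least $1-\delta$.

Wang et al. keep the reward function fixed and shift only the transitions. Our environments take that form if $r$ is stored in the next state and paid one step later. This changes returns by at most one and costs one step of context.

## 4 Return Relabeling as Feedback Design

### 4.1 Striped Policies

Divide time into phases $2^j\le t<2^{j+1}$, for $j\ge0$. Phase $j$ has a slope step $\gamma_j>0$, an integer $m_j\ge1$ and an offset $B_j$, where
$$B_0=1,\qquad B_{j+1}=B_j+6\gamma_j2^j.$$
In phase $j$, the *stripe index* of $(t,x)$ is
$$i(t,x)=\left\lfloor\frac{m_j(x+B_j)}{\gamma_j\,t}\right\rfloor. \tag{1}$$
A *striped policy* attaches a stationary policy to each stripe of each phase and plays the one attached to $i(t,X_t)$. Its first action is arbitrary. It is a return-conditioned policy with context $0$.

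In the $(t,x)$ plane, the stripes form a fan of wedges. If the policy attached to a wedge earns more than the slope of that wedge, the cumulative reward is unlikely to fall through it. This holds whatever is played in the other wedges. The growing offset lets each phase start above a wedge whose slope is closer to the best rate.

**Theorem 4.1.** Let $\pi_0,\dots,\pi_{K-1}$ be stationary policies, let $\tau\ge0$ and $\delta\in(0,1)$, and set
$$\Lambda=(1+\tau)^2\log(eH/\delta).$$
Take $m_j=K$ and $\gamma_j=\sqrt{K\Lambda/2^j}$, and play $\pi_{i(t,X_t)\bmod K}$. In any environment where some $\pi_k$ earns $\rho$ with span $\tau$, with probability at least $1-\delta$,
$$X_H\ge\rho H-22\sqrt{K\Lambda H}.$$

This theorem does not need Assumption 3.1. For $K\le H$, the order $\sqrt{KH}$ cannot be improved even with unlimited memory, by the $K$-armed bandit lower bound (Auer et al., 2002).

### 4.2 Relabeling without Target Data

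Suppose we have $N$ source episodes of length $H$. Episode $k\in\{0,\dots,N-1\}$ was generated by an unknown stationary policy $\beta_k$ from a known finite class $\Pi$. Use the stripes of Theorem 4.1 with $K=N$ and $\tau=1/\lambda$, and put $k(t,g)=i(t,g_0-g)\bmod N$.

Relabel all state–action pairs of episode $k$, except the first, with one label $(t,g)$ for which $k(t,g)=k$. Then minimize the usual negative log-likelihood over the models
$$\pi(a\mid s,t,g)=\pi_{k(t,g)}(a\mid s),\qquad \pi_0,\dots,\pi_{N-1}\in\Pi.$$
Deployment follows the ordinary DT protocol.

**Theorem 4.2.** Suppose the source and the target $M$ satisfy Assumption 3.1 with the same $(\omega,\nu,\lambda)$. With probability at least $1-2\delta$ over the source data and the deployment episode,
$$X_H\ge H\max_k\rho_M(\beta_k)-22\sqrt{N\Lambda H}-4\lambda^{-2}\sqrt{H\log(|\Pi|/\delta)}.$$

For example, suppose the behavior policies are drawn independently from a population in which a fraction $\alpha$ is $\epsilon$-optimal in the target. Using $N=\lceil\log(1/\delta)/\alpha\rceil$ episodes, with probability at least $1-3\delta$,
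$$H\rho_M^*-X_H\le\epsilon H+\tilde O\big(\sqrt{H/\alpha}+\sqrt{H\log|\Pi|}\big).$$
No target data, matching oracle, near determinism or return coverage is used. The policies that are good in the target may be poor in the source.

**Remark 4.3 (Every striped policy is a relabeling).** Suppose the source satisfies Assumption 3.1 and its behavior policy is known, with $\beta(a\mid s)\ge\beta_{\min}>0$. Let $\pi$ be any context-$0$ policy. For a source sample $(t,s,a)$, draw $x$ uniformly from $[0,H]$, or from $\{0,\dots,H\}$ for binary rewards. With probability $\beta_{\min}\pi_t(a\mid s,x)/\beta(a\mid s)$, give the sample the label $g_0-x$. Otherwise give it the label $g_0+1$, which is never queried. By Bayes' rule, the population minimizer of the log-loss at $(t,s,g_0-x)$ is $\pi_t(\cdot\mid s,x)$ almost everywhere. With unlimited source data, relabeling followed by RCSL therefore realizes all the upper bounds below.

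### 4.3 Minimax Regret of Off-Dynamics RCSL

We compare RCSL with a problem that has no deployment phase.

**Definition 4.4.** An *$\epsilon$-table of width $K$* has one row of $K\ge1$ stationary policies for each $\ell=0,\dots,\lfloor1/\epsilon\rfloor$. It *covers* $M$ if row $\lfloor\rho^*_M/\epsilon\rfloor$ contains an $\epsilon$-optimal policy for $M$. Let $K_\delta(\epsilon)$ be the least width for which some learner covers every $M\in\mathcal U$ with probability at least $1-\delta$. Set
$$\epsilon_\delta=\inf\{\epsilon>0:\ K_\delta(\epsilon)\le\epsilon^2H\}.$$

A table is a list of guesses made with the optimal rate known to accuracy $\epsilon$. We always have $H^{-1/2}\le\epsilon_\delta\le1$.

**Theorem 4.5 (Main theorem).** There is a constant $C$, depending only on $\lambda$, such that for every problem, every $\delta\in(0,1/4]$ and every $0\le L\le H/2-1$,
$$\frac{\epsilon_{2\delta}\,H}{C\,(A/\lambda)^{2L}\log(1/\delta)}\ \le\ \mathsf R^L_\delta\ \le\ C\,\epsilon_\delta\,H\log^2H.$$
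The upper bound is attained by striped policies.

The theorem follows from two transformations. Neither depends on the target, so both can be applied to the output of any learner.

**Proposition 4.6 (From tables to policies).** Every $\epsilon$-table of width $K$ determines a striped policy with the following property. In every covered $M$ satisfying Assumption 3.1,
$$\operatorname{Reg}_M\le14\epsilon H+C\,(K/\epsilon)\log^2H,$$
where $C$ depends only on $\lambda$.

**Proposition 4.7 (From policies to tables).** There is $C_0\ge1$, depending only on $\lambda$, with the following property. Let $R\ge\sqrt H$, $\epsilon\ge C_0R/H$, $L\le H/2-1$ and $\delta\le1/4$. Every context-$L$ policy $\pi$ determines a random $\epsilon$-table of width
$$\big\lceil C_0(A/\lambda)^{2L}\,\epsilon R\log(1/\delta)\big\rceil.$$
Each $M$ that satisfies Assumption 3.1 and has $\operatorname{Reg}_M(\pi)\le R$ is covered with probability at least $1-\delta$.

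**Remark 4.8.** The constants do not depend on the size of the state space, on the family or on the data. For fixed $A$ and $L$, the return-to-go gives the learner two things: the optimal reward rate, and about $\epsilon^2H$ guesses. No relabeling, critic or network architecture can give substantially more within this policy class.

## 5 Two Families of Dynamics Shifts

In both families the actions are $\pm1$ and the rewards are binary. All states, including $s_0$, are fresh draws from $\nu$. Assumption 3.1 holds with $\lambda=1/2$. The source is one fixed member of the family, and the source data may be unlimited.

### 5.1 A Parametric Shift

A state is a pair $(i,y)$, where $i$ is uniform on $\{1,\dots,d\}$ and $y$ is a uniform angle. The target has an unknown vector of angles $\theta$, and
$$\mathbb P(r=1\mid(i,y),a)=\tfrac12+\tfrac a4\cos(y-\theta_i).$$
The target dataset consists of $n\ge0$ independent transitions with uniform actions.

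**Corollary 5.1.** Fix $d$, $L$ and $\delta\le1/4$. Up to constants and a factor $\log^2H$,
$$\mathsf R^L_\delta\ \asymp\ \max\Big\{\sqrt H,\ H^{\frac{d+2}{d+4}}(n+1)^{-\frac d{d+4}}\Big\}.$$

With one parameter and no target data, the rate is $H^{3/5}$. By comparison, the best single stationary policy learned from the data has regret of order $H/(n+1)$.

For a shared behavior policy $\beta$, the exact matching of Wang et al. (2026) is designed to recover $\mathbb P^{\rm tgt}_\beta(a\mid s,g)$. This is the policy that RCSL would learn from unlimited target data.

**Proposition 5.2.** In this family, with $\beta$ uniform, the exactly matched policy has regret at least $H/16$. This holds for every $\theta$ and every rule for choosing commands in the support of the return.

So stripes with no target data outperform matching with unlimited target data when $H$ is large. This does not conflict with the theorem of Wang et al., because the family is far from deterministic.

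### 5.2 An Unstructured Shift

Let $\nu$ be uniform on $S$ states. The target has an unknown sign vector $f\in\{\pm1\}^S$, and $\mathbb P(r=1\mid s,a)=\frac12+\frac14af(s)$. There are no target data.

**Corollary 5.3.** There is an absolute constant $c>0$ such that $\mathsf R^L_{1/4}\ge cH$ whenever $L\le H/2-1$ and $L+\log H\le cS$. Conversely, for every $L$, some context-$L$ policy has regret at most $L+He^{-L/(9S)}$ for all $f$.

Taking $L$ and $H$ to be suitable large multiples of $S$ shows that the width in Proposition 4.7 must, in general, grow exponentially with $L$.

## 6 Conclusion and Future Work

Under two-sided density bounds, with fixed context length and action count, off-dynamics RCSL is equivalent up to logarithms to learning a list of $\epsilon^2H$ policies given the optimal rate. The best relabeling uses the return-to-go to select among policies during deployment. Matching return distributions can be far from optimal.

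The results have limits. The density bounds are strong and exclude nearly deterministic systems. We do not resolve regret below $\sqrt H$, and the two bounds in Theorem 4.5 separate when $L$ grows. Theorem 4.2 uses a model that reads $(t,g)$ through the stripe index, and we do not show that a generic network would learn this structure. Weaker noise conditions and a characterization for long contexts remain open.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- M. G. Azar, A. Lazaric, E. Brunskill. Regret bounds for reinforcement learning with policy advice. *ECML PKDD*, 2013.
- D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche, J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? *NeurIPS*, 2022.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
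- L. Chen et al. Decision Transformer: Reinforcement learning via sequence modeling. *NeurIPS*, 2021.
- X. Chen, J. Hu, C. Jin, L. Li, L. Wang. Understanding domain randomization for sim-to-real transfer. *ICLR*, 2022.
- B. Eysenbach et al. Off-dynamics reinforcement learning: Training for transfer with domain classifiers. *ICLR*, 2021.
- D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
- J. Liu, H. Zhang, D. Wang. DARA: Dynamics-aware reward augmentation in offline reinforcement learning. *ICLR*, 2022.
- Z. Liu, Y. Yang, R. Wang, P. Xu, D. Zhou. How to provably improve return conditioned supervised learning? arXiv:2506.08463, 2025.
- B. Mårtensson. The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters*, 1985.
- K. Paster, S. McIlraith, J. Ba. You can't count on luck: Why Decision Transformers and RvS fail in stochastic environments. *NeurIPS*, 2022.
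- S. Smale. The prisoner's dilemma and dynamical systems associated to non-cooperative games. *Econometrica*, 1980.
- R. Wang, Y. Yang, Z. Liu, D. Zhou, P. Xu. Return augmented Decision Transformer for off-dynamics reinforcement learning. *TMLR*, 2026. arXiv:2410.23450.
- Z. Wu, R. Zheng, J. Zuo, Z. Xu, F. Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.
- Y. Yang, W. Zhang. Return-to-go is more than a number: Q-guided alignment for return-conditioned supervised learning. arXiv:2605.29028, 2026.
- T. Zhang. From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

## A Average-Reward Facts

Fix $M$ satisfying Assumption 3.1. Write its state kernel as $\lambda\nu+(1-\lambda)\tilde P$, and let $\bar r$ be the mean reward. The map $h\mapsto\max_a\{\bar r+(1-\lambda)\tilde Ph\}$ is a sup-norm contraction on functions $\mathcal S\to[0,1/\lambda]$. Its fixed point $h$ satisfies
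$$\rho^*+h(s)=\max_a\mathbb E[r+h(s')\mid s,a],\qquad \rho^*=\lambda\textstyle\int h\,d\nu .$$
Replacing the maximum by an average over a stationary policy $\pi$ gives $h_\pi:\mathcal S\to[0,1/\lambda]$ with $\rho(\pi)+h_\pi(s)=\mathbb E_\pi[r+h_\pi(s')\mid s]$. By Doeblin's condition, $\pi$ has a unique invariant law $d_\pi$. The upper density bound gives $d_\pi\le\nu/\lambda$.

Define the gap
$$\Delta(s,a)=\rho^*+h(s)-\mathbb E[r+h(s')\mid s,a]\ge0.$$
Integrating against $d_\pi$ gives
$$\rho^*-\rho(\pi)=\int\sum_a\pi(a\mid s)\Delta(s,a)\,d_\pi(ds)\le\frac1\lambda\int\sum_a\pi(a\mid s)\Delta(s,a)\,\nu(ds). \tag{2}$$
The greedy policy has zero gap, so $\rho^*$ is the best rate.

## B Proofs of the Upper Bounds

In phase $j$, let *block $b$* consist of the stripes $bm_j,\dots,(b+1)m_j-1$. Define $J$ by $2^J<H\le2^{J+1}$.

**Lemma B.1.** Let $\pi$ earn $\rho\le1$ with span $\tau$, and let $\Lambda=(1+\tau)^2\log(eH/\delta)$. Suppose that for every $j\le J$:

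1. $\gamma_j^22^j\ge m_j\Lambda$;
2. if $b_j=\lfloor\rho/\gamma_j\rfloor-2$ is nonnegative, then $\pi$ is attached to some stripe in block $b_j$ of phase $j$.

Then the striped policy satisfies $X_H\ge\rho H-B_{J+1}$ with probability at least $1-\delta$.

*Proof.* Let $h$ certify that $\pi$ earns $\rho$. Let $\mathcal F_t$ be the history through $s_t$, and put
$$\xi_t=r_t+h(s_{t+1})-\mathbb E[r_t+h(s_{t+1})\mid\mathcal F_t].$$
These are martingale differences, each conditionally confined to an interval of length $1+\tau$.

*A good event.* Fix $j$ with $b_j\ge0$, and abbreviate $\gamma=\gamma_j$, $\eta=\gamma/m_j$ and $w=\eta2^j$. Then $\gamma\le\rho/2\le1/2$ and $\gamma w\ge\Lambda$. Put $\chi=8\gamma/(1+\tau)^2$. By Hoeffding's lemma, for each fixed $u$ the process $\exp\{\chi\sum_{t=u}^{n-1}(-\xi_t-\gamma)\}$ is a supermartingale in $n$. Since $\gamma(1+\tau)\le\Lambda/2$, Ville's inequality gives
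$$\mathbb P\Big(\exists n\in[u,H]:\ \sum_{t=u}^{n-1}(-\xi_t-\gamma)>w-1-\tau\Big)\le e^{-\chi(w-1-\tau)}\le e^{-4\log(eH/\delta)}\le\frac\delta H. \tag{3}$$
Each $u\in\{2,\dots,H\}$ lies in exactly one interval $(2^j,2^{j+1}]$. Apply (3) to $u$ with that $j$, whenever $b_j\ge0$. With probability at least $1-\delta$, none of these events occurs. We work on this outcome.

*Induction over phases.* We have $X_1\ge\rho-B_0$. Assuming $X_{2^j}\ge\rho2^j-B_j$, we show that
$$X_t\ge\rho t-B_{j+1}\qquad\text{for }2^j\le t\le\min(2^{j+1},H). \tag{4}$$
If $b_j<0$, then $\rho<2\gamma_j$, so $\rho t\le4\gamma_j2^j\le B_{j+1}$ and (4) follows from $X_t\ge0$.

Otherwise, let $i$ be a stripe in block $b_j$ that carries $\pi$, and put $v=(i+1)\eta$. Then
$$v\le\rho-\gamma,\qquad v-\eta\ge\rho-3\gamma.$$
Stripe $i$ is the region $(v-\eta)t\le X_t+B_j<vt$. By the induction hypothesis, $X_{2^j}+B_j\ge v2^j$.

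Suppose that $X_n+B_j<(v-\eta)n$ for some $n$ in the range of (4), and take the first such $n$. Let $u-1$ be the last time in $[2^j,n)$ at which $X_t+B_j\ge vt$. The agent plays $\pi$ at all times $u\le t<n$. Rewards are nonnegative and $v\le1$, so $X_u+B_j\ge vu-1$. Therefore
$$X_n-X_u<v(n-u)-\eta n+1\le(\rho-\gamma)(n-u)-w+1.$$
While $\pi$ is played, $\xi_t\le r_t+h(s_{t+1})-h(s_t)-\rho$. Summing gives
$$\sum_{t=u}^{n-1}\xi_t<-\gamma(n-u)-(w-1-\tau),$$
which is an event we excluded. Hence $X_t\ge(v-\eta)t-B_j\ge\rho t-3\gamma t-B_j$ throughout the range. This proves (4), and $j=J$ gives the lemma. ∎

**Proof of Theorem 4.1.** Since rewards are at most one, $\rho\le1$. Every block contains all $K$ policies, and condition 1 holds with equality. Finally,
$$B_{J+1}=1+6\sqrt{K\Lambda}\sum_{j\le J}2^{j/2}\le22\sqrt{K\Lambda H}.\qquad∎$$

**Proof of Proposition 4.6.** Use $\tau=1/\lambda$ and $\delta=1/H$ in Lemma B.1. Set
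$$\gamma_j=\max\Big\{\epsilon,\ \frac{2K\Lambda}{\epsilon2^j}\Big\},\qquad m_j=K\lceil\gamma_j/\epsilon\rceil.$$
Then $m_j\le2K\gamma_j/\epsilon$, which gives condition 1. In block $b$ of phase $j$, place all rows $\ell$ with
$$(b+2)\gamma_j\le(\ell-1)\epsilon<(b+3)\gamma_j.$$
There are at most $\lceil\gamma_j/\epsilon\rceil$ such rows, so they fit. Fill the remaining stripes arbitrarily.

If the table covers $M$, then row $\ell=\lfloor\rho^*/\epsilon\rfloor$ contains a policy that earns $\rho=(\ell-1)\epsilon\ge\rho^*-2\epsilon$ with span $1/\lambda$. Condition 2 holds for this policy by construction. Moreover,
$$B_{J+1}\le1+12\epsilon H+12(K/\epsilon)\Lambda\log_2(2H).$$
The failure event adds at most $1$ to the expected regret. As $\Lambda=O(\lambda^{-2}\log H)$, the bound follows for $\epsilon\le1$. For $\epsilon>1$ it is trivial. ∎

**Proof of Theorem 4.2.** The loss separates over episodes, so each fitted component is the maximum-likelihood estimate from its own episode. Let $\beta$ be the behavior policy with the largest target rate, and let $\hat\beta$ be its estimate. We use the standard likelihood argument (see Zhang, 2006).

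For $\pi\in\Pi$, put
$$D(\pi)=\int\Big(1-\sum_a\sqrt{\pi(a\mid s)\beta(a\mid s)}\Big)\,\nu(ds).$$
For $t\ge1$, the conditional law of the source state $s_t$ dominates $\lambda\nu$. Hence
$$\mathbb E\prod_{t=1}^{H-1}\sqrt{\pi(a_t\mid s_t)/\beta(a_t\mid s_t)}\le e^{-\lambda(H-1)D(\pi)}.$$
The product is at least $1$ for $\pi=\hat\beta$. Markov's inequality and a union bound give, with probability at least $1-\delta$,
$$D(\hat\beta)\le\frac{\log(|\Pi|/\delta)}{\lambda(H-1)}.$$
In the target, integrate the equation for $h_{\hat\beta}$ against $d_\beta$. Using $d_\beta\le\nu/\lambda$ and the Hellinger bound on total variation, we get
$$\rho(\beta)-\rho(\hat\beta)\le\Big(1+\frac1\lambda\Big)\int\operatorname{TV}\big(\beta(\cdot\mid s),\hat\beta(\cdot\mid s)\big)\,d_\beta(ds)\le\frac2\lambda\sqrt{\frac{2D(\hat\beta)}\lambda}\le\frac4{\lambda^2}\sqrt{\frac{\log(|\Pi|/\delta)}H}.$$
Now condition on the source data and apply Theorem 4.1 with comparator $\hat\beta$. ∎

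## C Proof of Proposition 4.7

Fix $M$ and a policy with regret at most $R$, where $R\ge\sqrt H$. Take $h$ and $\Delta$ from Appendix A, and put
$$\Delta_t=\Delta(s_t,a_t),\qquad \xi_t=r_t+h(s_{t+1})-\mathbb E[r_t+h(s_{t+1})\mid s_t,a_t],\qquad Y_t=\sum_{u<t}(\xi_u-\Delta_u).$$
The $\xi_t$ are martingale differences with $|\xi_t|\le2/\lambda$. By the lower density bound, their conditional variance is at least
$$\lambda\operatorname{Var}_{\omega\otimes\nu}(r+h(s'))\ge\lambda/12.$$
Telescoping gives $X_t=t\rho^*+Y_t+h(s_0)-h(s_t)$. Consequently, for all $t\le H$,
$$|X_t-t\rho^*-Y_t|\le\frac1\lambda,\qquad \sum_{u<H}\mathbb E\Delta_u\le\frac{2R}\lambda,\qquad \mathbb E|Y_t|\le\frac{4R}\lambda. \tag{5}$$

The first step shows that a policy with low regret cannot keep its cumulative reward concentrated on a small set. The set may be scattered and may move with time.

**Lemma C.1.** Let $\mu_t(j)=\mathbb P(\lfloor X_t\rfloor=j)$. There is $C_1$, depending only on $\lambda$, such that
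$$\sum_{t<H}\sum_j\mu_t(j)^2\le C_1R.$$

*Proof.* Run a second, independent episode, marked by primes, and set $Z_t=Y_t-Y_t'$. Let $\Phi(y)=\sqrt{1+y^2}$. This function is convex and $1$-Lipschitz. On $[-7/\lambda,7/\lambda]$ it satisfies $\Phi''\ge c_0$, where $c_0=(1+49/\lambda^2)^{-3/2}$.

Condition on both histories through the actions at time $t$. The increment $\zeta_t=\xi_t-\xi_t'$ has mean zero, variance at least $\lambda/6$, and absolute value at most $4/\lambda$. If $\lfloor X_t\rfloor=\lfloor X_t'\rfloor$, then $|Z_t|\le3/\lambda$ by (5). Taylor's theorem on this event, and Jensen's inequality off it, give
$$\mathbb E\Phi(Z_t+\zeta_t)\ge\mathbb E\Phi(Z_t)+\frac{c_0\lambda}{12}\,\mathbb P(\lfloor X_t\rfloor=\lfloor X_t'\rfloor).$$
The last probability equals $\sum_j\mu_t(j)^2$. By the Lipschitz property, $\Phi(Z_{t+1})\ge\Phi(Z_t+\zeta_t)-\Delta_t-\Delta_t'$. Summing over $t$ and using (5),
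$$\frac{c_0\lambda}{12}\sum_{t<H}\sum_j\mu_t(j)^2\le\mathbb E|Z_H|+2\sum_{t<H}\mathbb E\Delta_t\le\frac{12R}\lambda.\qquad∎$$

**The table.** A *query* is a triple $q=(t,x,z)$, where $L<t<H$, $x$ is a value of $X_{t-L}$, and $z$ is a window of $L$ triples. It determines every input of $\pi$ except the current state. Freezing these inputs gives a stationary policy $\pi^q$.

Let $\mathsf m$ be counting measure on $\mathbb Z$ for binary rewards, and Lebesgue measure otherwise. On queries, define
$$Q=\text{counting}\otimes\mathsf m\otimes(\nu\otimes\text{uniform action}\otimes\omega)^{\otimes L}.$$
For each row $\ell$, let
$$W_\ell=\{(t,x,z):\ |x-(t-L)\ell\epsilon|\le2\epsilon H\}.$$
Since $\epsilon H\ge1$, we have $0<Q(W_\ell)\le5\epsilon H^2$. Fill row $\ell$ with policies $\pi^q$, drawing the queries independently from $Q$ normalized on $W_\ell$. This construction does not use $M$.

Now let $\ell=\lfloor\rho^*/\epsilon\rfloor$, and let $G\subseteq W_\ell$ be the set of queries whose frozen policy is $\epsilon$-optimal in $M$. We bound $Q(G)$ from below. Take $C_0\ge40/\lambda^4$.

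**The episode often visits $G$.** Let $q_t=(t,X_{t-L},z_t)$. This query is determined by the history through $r_{t-1}$. Given that history, $s_t$ has density at least $\lambda^2$ with respect to $\nu$. By (2),
$$\mathbb E[\Delta_t\mid q_t]\ge\lambda^3\big(\rho^*-\rho(\pi^{q_t})\big).$$
By (5), the expected number of times at which $\pi^{q_t}$ is not $\epsilon$-optimal is at most $2R/(\lambda^4\epsilon)\le H/8$.

If $q_t\notin W_\ell$, then $|X_{t-L}-(t-L)\rho^*|>\epsilon H$. By (5), this has probability at most $5R/(\lambda\epsilon H)\le1/8$. There are at least $H/2$ times with $L<t<H$. Hence
$$\sum_{L<t<H}\mathbb P(q_t\in G)\ge H/4. \tag{6}$$

**The set $G$ is large.** Condition on the history through $a_{t-L-1}$. Generating $(r_{t-L-1},z_t,s_t)$ takes $L+1$ environment steps and $L$ action choices. Each environment step has density at most $1/\lambda$. Each action choice has density at most $A$ with respect to the uniform law.

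Put $\kappa=\lambda^{-L-1}A^L$. Integrate out $s_t$, and use $\omega\le\mathsf m|_{[0,1]}$. We find that $(X_{t-L},z_t)$ has density, with respect to the last two factors of $Q$, at most
$$\kappa\,\mathbb P(x-1\le X_{t-L-1}\le x)\le\kappa f_t(x),$$
where
$$f_t(x)=\mu_{t-L-1}(\lfloor x\rfloor-1)+\mu_{t-L-1}(\lfloor x\rfloor).$$
Lemma C.1 gives $\sum_t\int f_t^2\,d\mathsf m\le4C_1R$. By (6) and the Cauchy–Schwarz inequality,
$$\frac H4\le\kappa\int_Gf_t(x)\,dQ\le\kappa\sqrt{4C_1R\,Q(G)}.$$
Therefore
$$\frac{Q(G)}{Q(W_\ell)}\ge\frac1{320\,C_1\kappa^2\epsilon R}.$$
Take also $C_0\ge320C_1/\lambda^2$. Then a row of the stated width misses $G$ with probability at most $\delta$. ∎

## D Proof of Theorem 4.5

*Upper bound.* Choose $\epsilon\le2\epsilon_\delta$ with $K_\delta(\epsilon)\le\epsilon^2H$. Run the corresponding table learner and apply Proposition 4.6. For each target, with probability at least $1-\delta$, the regret is at most $14\epsilon H+C\epsilon H\log^2H$. Since $\epsilon_\delta H\ge\sqrt H$, the floor in the definition of $\mathsf R^L_\delta$ affects only the constant.

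*Lower bound.* Suppose a learner attains regret $R\ge\sqrt H$ with probability at least $1-\delta$ on every target. Apply Proposition 4.7 to its output with
$$\epsilon=2C_0(A/\lambda)^{2L}\log(1/\delta)\,R/H.$$
The resulting table covers each target with probability at least $1-2\delta$. Its width is $\lceil\epsilon^2H/2\rceil\le\epsilon^2H$, because $\epsilon^2H\ge1$. Hence $\epsilon_{2\delta}\le\epsilon$. Now take the infimum over $R$. ∎

## E Proofs for Section 5

**Proof of Corollary 5.1.** Constants may depend on $d$ and $\delta$. Let $\operatorname{dist}$ be the largest angular distance over coordinates, and put $c_*=\mathbb E|\cos y|>1/2$. Every target has the same optimal rate $\frac12+\frac{c_*}4$, so only one row of a table matters.

For a stationary policy, write $\mathbb E[ae^{\sqrt{-1}\,y}\mid i]=w_ie^{\sqrt{-1}\,\phi_i}$ with $w_i\ge0$. Then $w_i=\mathbb E[a\cos(y-\phi_i)\mid i]\le c_*$, and
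$$\rho^*-\rho_\theta(\pi)=\frac1{4d}\sum_i\big(c_*-w_i\cos(\theta_i-\phi_i)\big)\ge c\operatorname{dist}(\theta,\phi)^2. \tag{7}$$
The policy $a=\operatorname{sign}\cos(y-\phi_i)$ has $w_i=c_*$, so its gap is at most $\operatorname{dist}(\theta,\phi)^2$. Put $\varrho=(n+1)^{-1/2}$.

*Upper bound on the width.* The bounded statistic $8d\,a(r-\frac12)\mathbf 1\{i=k\}e^{\sqrt{-1}\,y}$ has mean $e^{\sqrt{-1}\,\theta_k}$. By Chebyshev's inequality, its sample averages locate $\theta$ in a ball of radius $C\varrho$ with probability at least $1-\delta$. For $n=0$ this is trivial. Listing the sign policies for a $\sqrt\epsilon$-net of the ball gives
$$K_\delta(\epsilon)\le C\big(1+((n+1)\epsilon)^{-d/2}\big).$$

*Lower bound on the width.* Draw $\theta$ uniformly from $[-\varrho,\varrho]^d$. For one transition, the $\chi^2$-divergence from the law with $\theta=0$ is at most $\varrho^2/3$. The likelihood ratio of the dataset thus has second moment at most $e^{1/3}<2$. By (7), any $K$ policies cover prior mass at most $CK(\sqrt\epsilon/\varrho)^d$. Changing measure to $\theta=0$ and applying Cauchy–Schwarz, the average probability of covering is at most $\big(2CK(\sqrt\epsilon/\varrho)^d\big)^{1/2}$. Since $1-2\delta\ge1/2$,
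$$K_{2\delta}(\epsilon)\ge c\,((n+1)\epsilon)^{-d/2}.$$

These two bounds, with $K\ge1$, show that both $\epsilon_\delta$ and $\epsilon_{2\delta}$ have order
$$\max\big\{H^{-1/2},\ H^{-2/(d+4)}(n+1)^{-d/(d+4)}\big\}.$$
Theorem 4.5 gives the result. The case $K=1$ of the same arguments gives the rate $H/(n+1)$ for a single stationary policy. ∎

**Proof of Proposition 5.2.** Under uniform behavior, future rewards are independent fair bits. Suppose $m$ steps remain, the command is $g\in\{0,\dots,m\}$, and $p=\mathbb P(r=1\mid s,a)$. The probability of return $g$ given $(s,a)$ is
$$2^{-(m-1)}\Big[p\tbinom{m-1}{g-1}+(1-p)\tbinom{m-1}{g}\Big]=2^{-(m-1)}\tbinom mg\Big[p\,\tfrac gm+(1-p)\big(1-\tfrac gm\big)\Big].$$
By Bayes' rule, the matched policy chooses $a$ with probability $p\frac gm+(1-p)(1-\frac gm)\ge\frac14$. The worse action loses $\frac12|\cos(y-\theta_i)|$. The regret is therefore at least $c_*H/8\ge H/16$. ∎

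**Proof of Corollary 5.3.** Every target has optimal rate $3/4$. A stationary policy with mean action $\bar a(s)$ is $\frac18$-optimal exactly when $\sum_s\bar a(s)f(s)\ge S/2$. For uniform $f$, Hoeffding's inequality bounds the probability of this by $e^{-S/8}$. A table that covers each target with probability at least $1/2$ must therefore have width at least $\frac12e^{S/8}$.

Suppose $\mathsf R^L_{1/4}<cH$, with $c$ small. Proposition 4.7 with $\epsilon=1/8$ gives such a table of width at most $C\,16^LH$. This contradicts $L+\log H\le cS$ when $c$ is small enough.

For the converse, play the sign of $\sum_ua_u(2r_u-1)$, summed over visits to the current state within the window. Whatever the actions, the variables $a_u(2r_u-1)f(s_u)$ are independent signs of mean $1/2$, and they are independent of the states. Given $V$ visits, the policy errs with probability at most $e^{-V/8}$. For $t\ge L$, the count $V$ is binomial with parameters $L$ and $1/S$, so $\mathbb Ee^{-V/8}\le e^{-L/(9S)}$. The first $L$ steps cost at most $L$. ∎
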